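\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\p}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Unbiased Log Volatility in Network Realized GARCH--It\^o Models:\\
First-Order Equivalence at Any In-Fill Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song (2026) shows that a network realized GARCH--It\^o model can be estimated
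from $T$ days of $m$ intraday returns as if integrated volatility were
observed, provided that $T=o(m^2)$, or $T=o(m)$ under microstructure noise. We
remove the rate condition for continuous noise-free prices with independent
Brownian drivers and a drift that is constant within days. A Walsh--Hadamard
transform of the returns gives exactly unbiased estimators of log integrated
volatility and its square, for every volatility path. The resulting
quasi-likelihood estimator lies within $O_p\{(Tm)^{-1/2}\}$ of the
latent-volatility estimator, and no estimator comes closer in order.
First-order equivalence therefore holds if and only if $m\to\infty$. When
volatility has Brownian regularity, we allow $T$ to be almost $m^3$ under
either jumps or noise, and almost $m^{3/2}$ under both. The exponent three
cannot be raised under jumps. The network may be unknown. We also obtain a
bound for regularized estimators that does not need $N^2=o(m)$, where $N$ is
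the number of assets, and uniformly valid confidence bands for connectedness.
\end{abstract}

\section{Introduction}

This paper asks how many intraday observations are needed to estimate a
volatility network as precisely as if daily integrated volatility were known.
The setting is the network realized GARCH--It\^o model of \citet{song2026}, in
which a directed matrix carries lagged log integrated volatilities into their
conditional means. Theorem~1 of that paper compares two quasi-likelihood
estimators for a known network template. One uses latent integrated
volatility, and the other uses realized volatility. They are first-order
equivalent if $T=o(m^2)$, or $T=o(m)$ under microstructure noise. The second
condition is demanding: the application in that paper has $T=4182$ days and
$m=390$ returns per day.

Conditions that link $T$ to $m$ are usual when a realized measure is
substituted for latent volatility \citep{corradi2006,kim2016}. Averaging over
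days removes the centered part of the measurement error, but it leaves the bias
of the proxy and the attenuation caused by noisy regressors. Recent
high-dimensional bounds likewise contain a measurement term that does not
decrease with $T$ \citep{yuan2026}.

A second literature treats the measurement error explicitly, through
state-space methods \citep{bns2002}, instruments \citep{hansen2014}, or
corrected moments. The closest work of this kind is \citet{bolko2023}, who
obtain a fixed-$m$ theory for a parametric volatility model. They work with the
level of integrated volatility, for which realized variance is unbiased. On the
log scale, \citet{fukasawa2022} use a large-$m$ normal approximation to the
error. The network recursion is on the log scale and leaves the intraday
volatility path unspecified. An exact correction therefore needs unbiased
estimators of $\log IV$ and $(\log IV)^2$ that are valid for every path.

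Our starting point is that such estimators exist. Given the volatility path,
any signed sum of the intraday Brownian returns is $\mathcal N(0,IV)$. Its log
square equals $\log IV$ plus an error with a known law. Averaging over the rows
of a Hadamard matrix preserves the mean and reduces the variance to $O(1/m)$.
This yields a feasible criterion whose conditional expectation is exactly the
latent criterion. Theorem~\ref{thm:main} derives first-order equivalence from
it, and from two further proxies that handle noise and jumps.
Theorem~\ref{thm:lower} gives lower bounds. Table~\ref{tab:rates} summarizes
the results.

\begin{table}[htbp]
\centering
\caption{Conditions for first-order equivalence when volatility follows the
continuous-time embedding of \citet{song2026}. Here $\delta>0$ is arbitrary.}
\label{tab:rates}
\small
\begin{tabular}{llll}
\toprule
Efficient price & Noise & \citet{song2026} & This paper\\
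\midrule
Diffusive case of Section~2 & no & $T=o(m^2)$ & $m\to\infty$ (also necessary)\\
Diffusive case of Section~2 & yes & $T=o(m)$ & $T=O(m^{3-\delta})$\\
Jumps, varying drift, correlated drivers & no & $T=o(m^2)$ & $T=O(m^{3-\delta})$\\
Jumps, varying drift, correlated drivers & yes & $T=o(m)$ & $T=O(m^{3/2-\delta})$\\
\bottomrule
\end{tabular}
\end{table}

Two consequences concern an unknown network. The recovery theory of
\citet{song2026} assumes $N^2=o(m)$ and the noise-free error rate, and that
paper lists both restrictions as open problems. Theorem~\ref{thm:network}
compares feasible and latent convex estimators without either restriction. The
connectedness intervals of that paper are pointwise and depend on correct
support selection. For fixed $N$, Theorem~\ref{thm:conn} gives bands that need
no selection and remain valid when responses are at or near zero.

Several ingredients are borrowed. The law of the log squared return underlies
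\citet{harvey1994}. Averaging a log periodogram goes back to \citet{davis1968},
and random signs are used to estimate sums of squares by \citet{alon1999}. Our
criterion is a corrected score in the sense of \citet{nakamura1990}; see
\citet{loh2012} for the high-dimensional version. The noise correction combines
pre-averaging \citep{jacod2009} with extrapolation
\citep{cook1994,zhang2006,li2019}. The jump-robust proxy combines truncation
\citep{mancini2009} with a variance estimator in the style of \citet{bns2004}
and the usual second-order correction of the logarithm. The critical values in
Theorem~\ref{thm:conn} adapt the moment selection of \citet{andrews2010}. To
our knowledge, the exact log-scale correction and the resulting rates are new.

Section~2 describes the model. Section~3 defines the proxies and states the
main results. Section~4 treats network recovery and connectedness, and
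Section~5 concludes. The appendices contain all proofs.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the
spectral norm, $\varrho(\cdot)$ for the spectral radius, and
$\langle A,B\rangle=\tr(A^\top B)$. For a sequence $x_1,\ldots,x_T$, let
$|x|_p=(T^{-1}\sum_t\|x_t\|^p)^{1/p}$. Limits are taken as $T\to\infty$, with
$m=m_T$ even. The dimension $N$ is fixed except in Theorem~\ref{thm:network}.
Constants $c,C$ do not depend on $(T,m)$.

\section{Model Setup}

The log prices of $N$ assets satisfy
\begin{equation}
 dX_{i,s}=\mu_{i,s}\,ds+\sigma_{i,s}\,dB_{i,s}+dJ_{i,s},
\end{equation}
where $J_i$ is a finite-activity jump process. Let
$IV_{i,t}=\int_{t-1}^t\sigma_{i,s}^2ds\in(0,\infty)$ and
$z_{i,t}=\log IV_{i,t}$. With $q_t=\E(z_t\mid z_{t-1},z_{t-2},\ldots)$, the
daily recursion is
\begin{equation}
 z_t=q_t+u_t,\qquad q_t=\omega+\gamma q_{t-1}+Kz_{t-1},\qquad
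 K=\beta I_N+M,\quad \diag(M)=0.
 \label{eq:recursion}
\end{equation}
The matrix $M$ is the network. The recursion is stable if $A=\gamma I_N+K$ has
$\varrho(A)<1$. The \emph{embedding} of \citet{song2026} generates
\eqref{eq:recursion} from
\begin{equation}
 \sigma^2_{i,t-1+s}=e^{y_{i,t}}\mathcal E_{i,t}(s),\qquad
 \mathcal E_{i,t}(s)=\exp\{\upsilon_iW_{i,t}(s)-\upsilon_i^2s/2\},\qquad 0\le s<1.
 \label{eq:embedding}
\end{equation}
Here $y_t$ differs from $q_t$ by a constant, and the $W_{i,t}$ are Brownian
motions independent of each other and of $(B,J)$. We use its stable stationary
version as an example and for one lower bound.

On day $t$ we observe $X_{t-1+j/m}+\varepsilon_{t,j}$ for $j=0,\ldots,m$, and
$r_{i,t,j}$ denotes the $j$th observed return. Let $\G$ be a $\sigma$-field
that contains the drift, volatility, and jump paths. We assume throughout that,
given $\G$, the process $B$ is Gaussian with independent increments and
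standard Brownian coordinates, which may be correlated. Given $\G$, the noise
vectors $\varepsilon_{t,j}$ are independent of $B$ and of each other, and are
identically distributed within each day. As in \eqref{eq:embedding}, there is
no leverage effect.

We speak of the \emph{diffusive case} if $J=0$, the drift is constant within
each day, and the coordinates of $B$ and of the noise are independent across
assets given $\G$. The volatilities may still be arbitrarily dependent across
assets.

\section{Estimation and Asymptotic Properties}

\subsection{High-frequency log-volatility proxies}

A proxy is a pair $(\wh z_t,\wh\Sigma_t)$. The vector $\wh z_t$ estimates
$z_t$, and the symmetric matrix $\wh\Sigma_t$ estimates the covariance of the
error $\zeta_t=\wh z_t-z_t$. We drop the indices $i$ and $t$ where possible.

For $R\in\R^n$, let $\bar n$ be the least power of two with $\bar n\ge n$. Let
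$H$ consist of the first $n$ columns of the Walsh--Hadamard matrix of order
$\bar n$. Its entries are $\pm1$, and $H^\top H=\bar nI_n$. Recall that
$\log\chi_1^2$ has mean $c_0=-\gamma_{\rm E}-\log2$ and variance $\pi^2/2$,
where $\gamma_{\rm E}$ is Euler's constant. Define
\begin{equation}
 \ell_l=\log\{(HR)_l^2\}-c_0,\qquad
 \Psi_1(R)=\frac1{\bar n}\sum_{l=1}^{\bar n}\ell_l,\qquad
 \Psi_2(R)=\frac1{\bar n}\sum_{l=1}^{\bar n}\ell_l^2-\frac{\pi^2}2 .
\end{equation}

\paragraph{The Walsh proxy.}
Put $R_h=r_{2h-1}-r_{2h}$ for $h\le m/2$. Take $\wh\Sigma$ diagonal and set
\begin{equation}
 \wh z_i=\Psi_1(R),\qquad \wh\Sigma_{ii}=\Psi_1(R)^2-\Psi_2(R).
\end{equation}
Thus $\wh\Sigma_{ii}$ is $\pi^2/2$ minus the sample variance of the $\ell_l$,
and it may be negative. The proxy has no tuning parameter and costs
$O(m\log m)$ operations.

\paragraph{The multiscale Walsh proxy.}
This version is for noisy prices. Fix $\eta\in(0,1/4)$, and let
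$n=\lceil m^\eta\rceil$, $k=\lceil m^{2\eta}\rceil$, and
$P=\lceil2/\eta\rceil$. Define a ramp by
\[
 \varphi_j=x_j+c\,x_j(1-x_j),\qquad x_j=(j-1)/k,\qquad j=1,\ldots,k+1,
\]
where $c>0$ solves $\sum_{j\le k}\varphi_j^2=k$. For $s=1,\ldots,P$, split the
day into $sn$ consecutive blocks whose lengths are even and differ by at most
two. Weight the returns in each half of a block by
$(\varphi_1,\ldots,\varphi_k,1,\ldots,1,\varphi_k,\ldots,\varphi_1)$. Let
$R_h^{(s)}$ be the weighted sum over the first half of block $h$ minus that
over the second half. With $c_s=(-1)^{s-1}\binom Ps$, take $\wh\Sigma$ diagonal
and set
\begin{equation}
 \wh z_i=\sum_{s=1}^Pc_s\Psi_1(R^{(s)}),\qquad
 \wh\Sigma_{ii}=\wh z_i^{\,2}-\sum_{s=1}^Pc_s\Psi_2(R^{(s)}).
\end{equation}
Every block carries the same amount of noise, and the weights $c_s$ extrapolate
the number of blocks to zero.

\paragraph{The truncated proxy.}
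This version allows jumps, a varying drift, and correlated drivers. Let $k=2$
without noise and $k=2\lceil\sqrt m\,\rceil$ with noise. Put $\Delta=k/m$ and
$\tau=m^{\eta-1/2}$. Let $g_j\propto\sin\{2\pi(j-1/2)/k\}$ for $1\le j\le k$,
with $\sum_jg_j^2=1$, and let $g_j=0$ otherwise. For $0\le l\le m-k$, define
\[
 R_l=\sum_{j=1}^kg_jr_{l+j},\qquad
 Y_l=R_l^2\mathbf 1\{|R_l|\le\tau\}+R_{l'}^2\mathbf 1\{|R_l|>\tau,\ |R_{l'}|\le\tau\},
\]
where $l'=l+k$ if $l\le m/2$ and $l'=l-k$ otherwise. Let $w_l=3/2$ for the
first and the last $k-1$ values of $l$, and $w_l=1$ for the others. Let
$\psi=\sum_j(g_{j+1}-g_j)^2$ with noise and $\psi=0$ without. Set
\begin{align}
 \wh V_i&=\sum_lw_lY_{i,l}+\frac{m\psi}{m-1}\sum_{j<m}r_{i,j}r_{i,j+1},\qquad
 \wh z_i=\log\wh V_i+\tfrac12\wh\Sigma_{ii},\label{eq:Vhat}\\
 \wh\Sigma_{ii'}&=\frac1{2\wh V_i\wh V_{i'}}
 \sum_{\substack{0\le l,h\le m-4k\\|l-h|\le k}}
 (Y_{i,l}-Y_{i,l+3k})(Y_{i',h}-Y_{i',h+3k}).\label{eq:Sigmahat}
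\end{align}
The proxy is set to zero on a day when some $\wh V_i\le0$. The last two proxies
are defined for all sufficiently large $m$.

\subsection{Corrected quasi-likelihood}

Let $\Theta$ be a compact subset of a Euclidean space. Let $(\omega,\gamma,K)$
be twice continuously differentiable functions of $\theta$ near $\Theta$, with
$\sup_\Theta|\gamma|<1$. This covers a template $M=\rho W^\star$, a local chart
with fixed rank and support, and the \emph{unrestricted} model
$\theta=(\omega,\gamma,\beta,M)$.

Put $C_0=I_N$ and $C_k=-\gamma^{k-1}K$ for $k\ge1$. If the filter starts at
$\omega/(1-\gamma)$, its residual is
\[
 \rho_t(\theta)=\sum_{k=0}^{t-1}C_kz_{t-k}-\frac{\omega}{1-\gamma}.
\]
Define $\wh\rho_t(\theta)$ in the same way from $\wh z$. The latent and
corrected criteria are
\begin{equation}
 Q_T(\theta)=\frac1T\sum_{t=1}^T\|\rho_t(\theta)\|^2,\qquad
 \wh Q_T(\theta)=\frac1T\sum_{t=1}^T\Big\{\|\wh\rho_t(\theta)\|^2
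 -\sum_{k=0}^{t-1}\tr(C_k\wh\Sigma_{t-k}C_k^\top)\Big\}.
 \label{eq:criteria}
\end{equation}
Let $\wt\theta$ and $\wh\theta$ be their respective measurable minimizers over
$\Theta$.

\subsection{Asymptotic properties}

Let $q_t(\theta)=\omega/(1-\gamma)-\sum_{k\ge1}C_kz_{t-k}$ be the stationary
filter, and let $\dot q_t$ be its Jacobian at $\theta_0$.

\begin{assumption}\label{ass:latent}
The sequence $\{z_t\}$ is stationary and ergodic, has finite second moments,
and obeys \eqref{eq:recursion} at an interior point $\theta_0$ of $\Theta$. No
other $\theta\in\Theta$ has $q_t(\theta)=q_t(\theta_0)$ almost surely. Also
$\mathcal H=2\E(\dot q_t^\top\dot q_t)\succ0$, and
$\mathcal V=4\E(\dot q_t^\top u_tu_t^\top\dot q_t)$ is finite.
\end{assumption}

\begin{assumption}\label{ass:proxy}
The proxy has \emph{accuracy} $(a,b)$ for deterministic sequences $a=O(1)$ and
$b=o(1)$. This means that
\[
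 \zeta_t=e_t+d_t,\qquad \zeta_t\zeta_t^\top-\wh\Sigma_t=F_t+D_t,
\]
where the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item Given $\G$, the pairs $(e_t,F_t)$ are centered and independent across $t$.
\item With $\nu_t=\E(\|e_t\|^2+\|F_t\|^2\mid\G)$, we have
$\E\{(1+\|z_s\|^2+\nu_s)\nu_t\}\le a^2$ for $1\le s,t\le T$.
\item For some $p\ge2$ and $p'=p/(p-1)$, we have $|z|_p+|e|_p+|d|_p=O_p(1)$ and
$|d|_{p'}+|D|_1=O_p(b)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:price}
There are $\alpha\in(0,1/2]$ and $\G$-measurable $L_{i,t}\ge1$, with
$\sup_{i,t}\E L_{i,t}^q<\infty$ for every $q$, such that the following hold for
asset $i$ on the day $(t-1,t)$.
\begin{enumerate}[label=(\roman*)]
\item $L_{i,t}^{-1}\le\sigma_i^2\le L_{i,t}$ and $|\mu_i|\le L_{i,t}$. Both
$\sigma_i^2$ and $\mu_i$ are $\alpha$-H\"older with constant $L_{i,t}$.
\item $\E(|\varepsilon_{i,t,j}|^q\mid\G)\le C_qL_{i,t}^q$ for every $q\ge1$.
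\item The number of jumps in $(t-1,t]$ and the sum of their absolute sizes are
at most $L_{i,t}$. For $x>0$, the probability that one of them has absolute
size at most $x$, or that two of them occur within time $x$, is at most $Cx$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:latent} follows from the hypotheses of
\citet[Theorem~1]{song2026}. Assumption~\ref{ass:price} is used only to verify
Assumption~\ref{ass:proxy} and its entrywise versions. The volatility
\eqref{eq:embedding} satisfies it for every $\alpha<1/2$. Indeed, Brownian
H\"older norms have all moments, and $y_t$ is a geometrically weighted sum of
independent vectors with all exponential moments. Part (iii) holds for compound
Poisson jumps whose sizes have a bounded density and all moments.

Let $\varpi_{i,t}$ be the largest share of $IV_{i,t}$ that falls in one of the
$m/2$ consecutive pairs of sampling intervals.

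\begin{proposition}\label{prop:exact}
In the diffusive case without noise, the Walsh proxy satisfies, for every even
$m$,
\begin{equation}
 \E(\zeta_t\mid\G)=0,\qquad \E(\zeta_t\zeta_t^\top-\wh\Sigma_t\mid\G)=0,\qquad
 \Var(\zeta_{i,t}\mid\G)\le\frac{\pi^2}2\varpi_{i,t}.
 \label{eq:exact}
\end{equation}
Hence $\E\{\wh Q_T(\theta)\mid\G\}=Q_T(\theta)$ for all $\theta$. Under
Assumption~\ref{ass:latent}, the proxy has accuracy $(a,0)$ with $a=O(1)$. If
the daily volatility paths have a common fixed law, then $a\to0$ as
$m\to\infty$. Under Assumption~\ref{ass:price}, $a\le Cm^{-1/2}$.
\end{proposition}

\begin{proposition}\label{prop:robust}
Let Assumption~\ref{ass:price} hold and $m\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item In the diffusive case with noise, the multiscale Walsh proxy has accuracy
$a=Cm^{-\eta/2}$ and $b=m^{4\eta-1-\alpha}$.
\item In general, if $T\le m^3$ and $\eta$ is small, the truncated proxy has
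accuracy $a=C\Delta^{1/2}$ and $b=m^{C_*\eta}\Delta^{1+\alpha}$, where $C_*$ is
an absolute constant.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:latent} and \ref{ass:proxy},
\begin{equation}
 \wh\theta-\wt\theta=O_p(aT^{-1/2}+b).
 \label{eq:rate}
\end{equation}
In particular, under Assumption~\ref{ass:latent},
\begin{equation}
 \sqrt T(\wh\theta-\wt\theta)=o_p(1),\qquad
 \sqrt T(\wh\theta-\theta_0)\xrightarrow{d}
 \mathcal N(0,\mathcal H^{-1}\mathcal V\mathcal H^{-1})
 \label{eq:clt}
\end{equation}
in each of the following cases, where $\delta>0$ is arbitrary and $\eta$ is
small enough given $\delta$.
\begin{enumerate}[label=(\roman*)]
\item The Walsh proxy is used in the diffusive case without noise, the daily
volatility paths have a common fixed law or satisfy
Assumption~\ref{ass:price}, and $m\to\infty$ at any speed.
\item The multiscale Walsh proxy is used in the diffusive case with noise,
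Assumption~\ref{ass:price} holds, and $T=O(m^{2+2\alpha-\delta})$.
\item The truncated proxy is used, Assumption~\ref{ass:price} holds, and
$T=O(m^{2+2\alpha-\delta})$ without noise or $T=O(m^{1+\alpha-\delta})$ with
noise.
\end{enumerate}
If also $\E\|z_t\|^4<\infty$, then in these cases $\mathcal H$ and $\mathcal V$
are consistently estimated by $\nabla^2\wh Q_T$ and
$4T^{-1}\sum_t\nabla\wh\rho_t^{\,\top}\wh\rho_t\wh\rho_t^{\,\top}\nabla\wh\rho_t$,
both evaluated at $\wh\theta$.
\end{theorem}

For the Walsh proxy under Assumption~\ref{ass:price}, \eqref{eq:rate} reads
$\wh\theta-\wt\theta=O_p\{(Tm)^{-1/2}\}$ for every sequence $m$. The estimator
is thus $\sqrt T$-consistent even with two returns per day.

\begin{remark}
Up to the initial value of the filter, the equivalence and the limit law in
\citet[Theorem~1]{song2026} are the case $\wh\Sigma_t=0$ of \eqref{eq:rate}.
Take $F_t=0$, and let $e_t$ be the centered term in Assumption~6 of that paper.
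Log realized volatility then has accuracy $(Cm^{-1/2},m^{-1})$ without noise
and $(Cm^{-1/4},m^{-1/2})$ with noise. Removing the bias of $\wh z_t$ alone
does not improve $b$. Without $\wh\Sigma_t$, the mean of the criterion retains
a ridge penalty on $K$ of the size of $\Var(\zeta_t)$.
\end{remark}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Consider the embedding \eqref{eq:embedding} with $\upsilon_1>0$, in the
diffusive case with no drift and no noise. Let Assumption~\ref{ass:latent}
hold, with $\omega$ a free block of $\theta$. For any sequence $m$, no
estimator $\check\theta$ based on the observed returns satisfies
$\check\theta-\wt\theta=o_p\{(Tm)^{-1/2}\}$, even along a subsequence.
\item Let $N\ge2$ and $\alpha\in(0,1/2]$. For every $m$ there are two
noise-free models with jumps that satisfy \eqref{eq:recursion} and
Assumption~\ref{ass:price}, with constants free of $m$, such that their
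observed returns have the same law and their values of $M_{12}$ differ by
$cm^{-1-\alpha}$.
\end{enumerate}
\end{theorem}

By part (i), the rate $(Tm)^{-1/2}$ is optimal, and $m\to\infty$ is necessary
for first-order equivalence. By part (ii), no estimator is uniformly
$\sqrt T$-consistent under Assumption~\ref{ass:price} if
$T/m^{2+2\alpha}\to\infty$. The noise-free exponent in
Theorem~\ref{thm:main}(iii) is therefore the best possible for this class.

\section{Network Recovery and Connectedness}

\subsection{Regularized estimation with many assets}

Let $N$ grow with $T$. Fix $\bar\gamma<1$ and a preliminary, possibly random,
value $\gamma\in[-\bar\gamma,\bar\gamma]$. Let $\Gamma$ be the sample
covariance matrix of the latent design
$x_t=\sum_{k=1}^{t-1}\gamma^{k-1}z_{t-k}$. Let
$\mathcal P:\R^{N\times N}\to(-\infty,\infty]$ be a closed proper convex
penalty, which may also be random. At this $\gamma$, let $\wt K$ and $\wh K$ be
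obtained by minimizing $Q_T+\mathcal P(K)$ and $\wh Q_T+\mathcal P(K)$ over all
$(\omega,K)$. One example is the projected nuclear plus weighted $\ell_1$
penalty of \citet{song2026}, minimized over the decompositions
$K=\beta I_N+R+S$.

\begin{theorem}\label{thm:network}
Consider the diffusive case, with Assumption~\ref{ass:price} holding uniformly
in $N$. Without noise, use the Walsh proxy and put $r_T=(Tm)^{-1/2}$. With
noise, use the multiscale Walsh proxy and put
$r_T=(Tm^\eta)^{-1/2}+m^{4\eta-1-\alpha}$. Suppose that $\|\wt K\|_2=O_p(1)$,
that $\p\{\lambda_{\min}(\Gamma)\ge\phi\}\to1$ for some $\phi>0$, and that
$Nr_T\to0$. Then $\wh K$ exists and is unique with probability tending to one,
and
\[
 \|\wh K-\wt K\|=O_p(Nr_T).
\]
\end{theorem}

With a factor component, the Frobenius bound in \citet[Theorem~3]{song2026}
has a sampling term $N\log T/\sqrt T$ and a measurement term $N/\sqrt m$. Here
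the noise-free measurement term is $N/\sqrt{Tm}$. It is below the sampling term
for every $m$, so no condition links $N$ to $m$. The theorem concerns the
convex program and the combined matrix. It does not cover the row-degree
constraint or the separation of $R$ from $S$.

\subsection{Uniform connectedness inference}

We return to fixed $N$ and use the unrestricted model. The response matrix of
\citet{song2026} is $\Phi=(I_N-A)^{-1}M$. Let $|\Phi|$ be its entrywise
absolute value. Each to, from, net, and total connectedness measure has the form
\[
 \mathcal C_g=\langle\mathsf n^g,|\Phi|\rangle/\langle\mathsf d^g,|\Phi|\rangle ,
\]
where $\mathsf n^g$ is a known matrix and $\mathsf d^g$ is the indicator of all
entries or of the off-diagonal entries. The index $g$ ranges over any fixed
collection of these measures. They need not be differentiable where an entry of
$\Phi$ vanishes.

Let $\wh\Phi$ and $\wh{\mathcal C}_g$ be the values at $\wh\theta$. Put
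$\wh w^g=(\mathsf n^g-\wh{\mathcal C}_g\mathsf d^g)/\langle\mathsf d^g,|\wh\Phi|\rangle$
and $\wh{\mathcal S}=\{(i,j):|\wh\Phi_{ij}|\le T^{-1/4}\}$. For a matrix $x$,
define
\[
 \wh\Upsilon(x)=\max_g\Big\{\Big|\sum_{(i,j)\notin\wh{\mathcal S}}
 \wh w^g_{ij}\operatorname{sign}(\wh\Phi_{ij})x_{ij}\Big|
 +\sum_{(i,j)\in\wh{\mathcal S}}|\wh w^g_{ij}x_{ij}|\Big\}.
\]
Let $Z^*$ be a centered Gaussian matrix whose covariance is the delta-method
sandwich estimate for $\sqrt T\wh\Phi$. Fix $p_0\in(0,1)$ and any $c_{\min}>0$.
Let $\wh c$ be the larger of $c_{\min}$ and the $p_0$-quantile of
$\wh\Upsilon(Z^*)$ given the data.

\begin{theorem}\label{thm:conn}
Let $\{u_t\}$ be a stationary ergodic martingale difference sequence with a
fixed law, finite fourth moments, and nonsingular covariance. Let $\Theta_0$ be
a compact subset of the interior of $\Theta$ on which $\varrho(A)<1$ and $\Phi$
has a nonzero off-diagonal entry. For $\theta_0\in\Theta_0$, let $\{z_t\}$ be
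the stationary solution of \eqref{eq:recursion}. Suppose that
Assumption~\ref{ass:price} holds uniformly over $\Theta_0$ and that one of the
cases (i)--(iii) of Theorem~\ref{thm:main} applies. Then
\[
 \liminf_{T\to\infty}\inf_{\theta_0\in\Theta_0}
 \p\big(|\wh{\mathcal C}_g-\mathcal C_g|\le\wh c/\sqrt T\ \text{for all }g\big)\ge p_0 .
\]
\end{theorem}

The bands have width $O_p(T^{-1/2})$. They require no sparsity, known rank,
irrepresentability, or lower bound on the nonzero spillovers.

\section{Conclusion}

In the diffusive noise-free model, the condition $T=o(m^2)$ comes from the
plug-in criterion and is not a limit set by the data. An exactly unbiased
criterion reproduces latent-volatility estimation whenever $m\to\infty$. Jumps
do impose a limit, and we have found its exponent.

Some questions remain open. We have no matching lower bound under noise. The
multiscale weights grow like $2^P$, and we have not studied finite-sample
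performance. Leverage effects, and connectedness inference with growing $N$,
are outside our results.

\appendix

\section{Proofs for the Volatility Proxies}

We repeatedly use the following consequence of the Marcinkiewicz--Zygmund
inequality. For independent centered variables and $q\ge2$,
\begin{equation}
 \Big\|\sum_j\xi_j\Big\|_{L^q}\le C_q\Big(\sum_j\|\xi_j\|_{L^q}^2\Big)^{1/2}.
 \label{eq:MZ}
\end{equation}

\begin{lemma}\label{lem:walsh}
Let $\xi_1,\ldots,\xi_n$ be independent, with $\xi_h\sim\mathcal N(0,v_h)$. Put
$V=\sum_hv_h>0$ and $\varpi=\max_hv_h/V$. For a fixed $x\in\R^n$, let
$R=\xi+x$ and
\[
 U_1=\Psi_1(R)-\log V,\qquad U_2=\Psi_2(R)-2\Psi_1(R)\log V+(\log V)^2 .
\]
For each $U\in\{U_1,U_2\}$ there is a universal smooth even function $G$, with
$G(0)=0$ and $|G^{(j)}(y)|\le C_j(1+|y|)$ for $j\ge0$, such that
\[
 \E U=\frac1{\bar n}\sum_lG\{(Hx)_l/\sqrt V\}.
\]
With $\varkappa=\|x\|^2/V$, we have $|\E U|\le C\varkappa$,
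$\Var U\le C\varpi(1+\varkappa)$, and $\E U^8\le C(1+\varkappa)$. If $x=0$,
then $\Var U_1\le\varpi\pi^2/2$.
\end{lemma}

\begin{proof}
Put $Z=H\xi/\sqrt V$ and $y=Hx/\sqrt V$. Each $Z_l$ is standard normal, and
$\bar n^{-1}\sum_ly_l^2=\varkappa$. We have $U=\bar n^{-1}\sum_lf(Z_l+y_l)$,
where $f(z)=\log z^2-c_0$ for $U_1$ and $f(z)=(\log z^2-c_0)^2-\pi^2/2$ for
$U_2$. Since $|f(z)|^q\le C_q(|z|^{-1/2}+z^2)$ and the normal density is
bounded,
\begin{equation}
 \E|f(Z_1+y)|^q\le C_q(1+y^2),\qquad y\in\R.
 \label{eq:fmom}
\end{equation}
Jensen's inequality now gives the eighth-moment bound.

The function $G(y)=\E f(Z_1+y)$ is even and vanishes at zero. Differentiating
the normal density gives $G^{(j)}(y)=\E\{f(Z_1+y)\mathrm{He}_j(Z_1)\}$, where
$\mathrm{He}_j$ is the $j$th Hermite polynomial. The derivative bounds follow
from \eqref{eq:fmom}. They imply $|G(y)|\le Cy^2$, and hence
$|\E U|\le C\varkappa$.

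The correlation matrix of $Z$ is $\Pi=H\diag(v_h/V)H^\top$, so
$\|\Pi\|_2=\bar n\varpi$. Let $\circ$ denote the entrywise product. By Schur's
product theorem, $\Pi^{\circ(j-1)}\circ(\|\Pi\|_2I-\Pi)\succeq0$. Thus
$\Pi^{\circ j}\preceq\bar n\varpi I$ for $j\ge1$. Let $\beta_{jl}$ be the $j$th
coefficient of $f(\cdot+y_l)$ in the orthonormal Hermite basis. Mehler's
formula gives
\[
 \Var U=\bar n^{-2}\sum_{j\ge1}\beta_j^\top\Pi^{\circ j}\beta_j
 \le\frac{\varpi}{\bar n}\sum_l\Var f(Z_l+y_l).
\]
Both variance bounds follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
The drift cancels in $R_h$. Given $\G$, the $R_h$ are independent centered
normal variables whose variances sum to $IV$. Lemma~\ref{lem:walsh} applies
with $x=0$, and direct substitution gives $\zeta_i=U_1$ and
$\zeta_i^2-\wh\Sigma_{ii}=U_2$. Errors for different assets or days are
conditionally independent. This proves \eqref{eq:exact}. Since
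$\wh\rho_t=\rho_t+\sum_{k<t}C_k\zeta_{t-k}$, the identity for the criterion
follows.

Take $d_t=0$, $D_t=0$, and $p=2$ in Assumption~\ref{ass:proxy}. The lemma and
conditional independence give $\nu_t\le C\max_i\varpi_{i,t}\le C$. We may
therefore take
\[
 a^2=C\sup_{s,t}\E\{(1+\|z_s\|^2)\max_i\varpi_{i,t}\}.
\]
By absolute continuity of the integral, $\varpi_{i,t}\to0$ as $m\to\infty$. If
the daily paths have a common law, $\E\max_i\varpi_{i,t}$ is free of $t$ and
tends to zero. Uniform integrability of $\|z_s\|^2$ then gives $a\to0$. Under
Assumption~\ref{ass:price}, $\varpi_{i,t}\le2L_{i,t}^2/m$ and
$|z_{i,t}|\le\log L_{i,t}$, so $a^2\le C/m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}(i)}

\begin{proof}
Fix an asset and a day, and condition on $\G$. Write $O_L(y)$ for a quantity
bounded by $CL_{i,t}^Cy$, where $C$ may depend on $\eta$.

\emph{Step 1: Signal.} The ramp constant satisfies
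$c^2\le k/\sum_jx_j^2(1-x_j)^2\le C$. Hence the ramp is bounded, its increments
are at most $C/k$ in absolute value, $\varphi_1=0$, and $\varphi_{k+1}=1$. The
drift cancels between the halves of each block. So
$R^{(s)}=\xi^{(s)}+x^{(s)}$, where $\xi^{(s)}$ has independent centered normal
coordinates and $x^{(s)}$ is the noise part.

Let $V_s$ be the total variance of $\xi^{(s)}$. The squared weights sum to $m$,
so $V_s\ge L_{i,t}^{-1}$, and the largest variance share is $O_L(1/n)$. On each
of the $4sn$ ramps, $\sum_j(\varphi_j^2-1)=0$, while the variances of the
Brownian returns differ by $O_L\{m^{-1}(k/m)^\alpha\}$. Therefore
\begin{equation}
 V_s-IV=O_L\{n(k/m)^{1+\alpha}\}=O_L(b),\qquad
 \lambda_s:=\log(V_s/IV)=O_L(b).
 \label{eq:Vs}
\end{equation}
Let $U_1^{(s)}$ and $U_2^{(s)}$ be the statistics of Lemma~\ref{lem:walsh} at
scale $s$. Since $\sum_sc_s=1$,
\begin{equation}
 \zeta_i=\sum_sc_s(U_1^{(s)}+\lambda_s),\qquad
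 \zeta_i^2-\wh\Sigma_{ii}=\sum_sc_s(U_2^{(s)}+2\lambda_sU_1^{(s)}+\lambda_s^2).
 \label{eq:msdecomp}
\end{equation}

\emph{Step 2: Noise.} For large $m$, a half-block running from observation
$j_0$ to observation $j_1$ has $j_1-j_0>2k$. Summation by parts shows that its
noise is
\[
 \sum_{j=1}^k(\varphi_{j+1}-\varphi_j)(\varepsilon_{j_1-j}-\varepsilon_{j_0+j}).
\]
This variable is symmetric and involves only interior observations. Its law
does not depend on the position or length of the half-block. Thus the
coordinates of $x^{(s)}$ are i.i.d.\ and symmetric, with a law that is the same
for all $s$. By \eqref{eq:MZ}, their $L^q$ norms are $O_L(k^{-1/2})$. By
symmetry, every $(Hx^{(s)})_l$ has the law of
$S_s=\sum_{h\le sn}x_h^{(s)}$, and $\|S_s\|_{L^q}=O_L\{(n/k)^{1/2}\}$.

\emph{Step 3: Bias.} Apply Lemma~\ref{lem:walsh} given the noise, and expand
the even function $G$. For either statistic,
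\[
 \E U^{(s)}=\E G(S_s/\sqrt{V_s})
 =\sum_{j=1}^{P-1}\frac{G^{(2j)}(0)}{(2j)!}\frac{\E S_s^{2j}}{IV^j}
 +O_L\{(n/k)^P+b\},
\]
where \eqref{eq:Vs} was used to replace $V_s$ by $IV$. Every cumulant of $S_s$
is proportional to $s$, and the odd ones vanish. Hence $\E S_s^{2j}$ is a
polynomial in $s$ of degree at most $j$ with no constant term. Now
$\sum_sc_ss^j=0$ for $1\le j<P$, and $(n/k)^P\le Cm^{-2}$. It follows that
$\sum_sc_s\E U^{(s)}=O_L(b)$. Both quantities in \eqref{eq:msdecomp} therefore
have conditional mean $O_L(b)$.

\emph{Step 4: Variance.} The lemma and the law of total variance give
\[
 \Var U^{(s)}\le O_L(1/n)+C\E\|x^{(s)}\|^4/V_s^2
 =O_L\{1/n+(n/k)^2\}=O_L(m^{-\eta}).
\]
Let $d_t$ and $D_t$ be the conditional means of $\zeta_t$ and
$\zeta_t\zeta_t^\top-\wh\Sigma_t$, and let $e_t$ and $F_t$ be the centered
parts. The off-diagonal entries are products of conditionally independent
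errors. Hence
\begin{equation}
 |d_{i,t}|+|D_{ii',t}|\le C(L_{i,t}L_{i',t})^Cb,\qquad
 \E(e_{i,t}^2+F_{ii',t}^2\mid\G)\le C(L_{i,t}L_{i',t})^Cm^{-\eta}.
 \label{eq:entrywise}
\end{equation}
Assumption~\ref{ass:proxy} follows with $p=2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}(ii)}

\begin{proof}
Put $L_t=\max_iL_{i,t}$, and let $\E_\G$ denote expectation given $\G$. Write
$X=O_*(y)$ if, with probability tending to one, $|X|\le m^{C\eta}y$
simultaneously for all days, assets, and windows, where $C$ is absolute. There
are polynomially many indices. So Markov's inequality gives $X=O_*(y)$ whenever
every conditional $L^q$ norm of $X$ is at most $C_qL_t^Cy$. In particular,
$L_t=O_*(1)$.

\emph{Step 1: Continuous part.} Write $R_l=\xi_l+\mu_l+J_l$, where $\xi_l$
collects the Brownian and noise parts, and $\mu_l$ and $J_l$ are the drift and
jump parts. Since $\psi\le C/m$, \eqref{eq:MZ} bounds the conditional $L^q$ norm
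of $\xi_l$ by $C_qL_tm^{-1/2}$. Since $\sum_jg_j=0$, we have
$|\mu_l|\le L_tm^{-1/2}\Delta^{1/2+\alpha}$. With probability tending to one,
all $|\xi_l+\mu_l|\le\tau/2$, and we work on this event.

The $\xi_l$ are conditionally $k$-dependent. Each sum below can thus be divided
into $O(1/\Delta)$ groups, which fall into a bounded number of independent
families. By \eqref{eq:MZ}, a centered sum with groups of size $y$ has size
$y\Delta^{-1/2}$. In particular,
\[
 \delta_i^\circ:=IV_i^{-1}\sum_lw_l(\xi_{i,l}^2-\E_\G\xi_{i,l}^2)=O_*(\Delta^{1/2}),
 \qquad \sum_lw_l(2\mu_l\xi_l+\mu_l^2)=O_*(\Delta^{1+\alpha}).
\]
In $\sum_lw_l\E_\G\xi_l^2$, the variance of the $j$th Brownian return has
weight $\sum_lw_lg_{j-l}^2$. These weights are bounded, sum to $m$, and are
symmetric under $j\mapsto m+1-j$. They equal one except within $2k$ of the ends
of the day. Their excess over one therefore sums to zero at each end. The
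H\"older condition gives
\[
 \sum_lw_l\E_\G\xi_l^2=IV+m\psi\Var(\varepsilon\mid\G)+O_*(\Delta^{1+\alpha}).
\]
With noise, consider the second term of $\wh V_i$. Computed from the noise
alone, it equals $-m\psi\Var(\varepsilon\mid\G)+\kappa_1$, where $\kappa_1$ is
conditionally centered and is $O_*(m^{-1/2})=O_*(\Delta)$. The vector of
efficient returns has Euclidean norm $O_*(1)$. By Cauchy--Schwarz and
\eqref{eq:MZ}, the terms that involve it contribute $O_*(1/m)=O_*(\Delta^2)$.
Without noise, put $\kappa_1=0$.

\emph{Step 2: Jumps.} Call window $l$ \emph{clean} if $J_l=0$,
\emph{resolved} if $|J_l|>2\tau$ and $J_{l'}=0$, and \emph{unresolved}
otherwise. The classes are $\G$-measurable, and at most $kL_t$ windows are not
clean. A clean window has $Y_l=(\xi_l+\mu_l)^2$, and a resolved window has
$Y_l=(\xi_{l'}+\mu_{l'})^2$. Every window has $0\le Y_l\le\tau^2$. Also
$\E_\G(\xi_{l'}^2-\xi_l^2)=O_*(\Delta^\alpha/m)$. The resolved windows
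therefore change $\sum_lw_l(\xi_l+\mu_l)^2$ by
$\kappa_2+O_*(\Delta^{1+\alpha})$, where
\[
 \kappa_2=\sum_{l\ \rm resolved}w_l\{\xi_{l'}^2-\xi_l^2-\E_\G(\xi_{l'}^2-\xi_l^2)\}
 =O_*(\Delta).
\]
Let $kL_t\chi_{i,t}$ be the number of unresolved windows, so that
$0\le\chi_{i,t}\le1$. They change the sum by $O_*(\Delta\chi_{i,t})$.

Suppose that no two jumps occur within time $2\Delta$. Then a window that has a
jump of size $x$ at position $j$ is unresolved only if $|g_jx|\le2\tau$. The
points $j-1/2$ are at distance at least $1/2$ from the zeros of the sine, so
$\#\{j\le k:|g_j|\le y/\sqrt k\}\le Cky$ for all $y>0$. Let $J_{\min}$ be the
smallest absolute jump of the day, or $\infty$ if there is none. Since
$\tau\sqrt k=m^\eta\Delta^{1/2}$, Assumption~\ref{ass:price}(iii) gives
\[
 \E\chi_{i,t}\le C\Delta+C\E\min(1,\tau\sqrt k/J_{\min})\le Cm^{2\eta}\Delta^{1/2}.
\]
Take $p=1/\eta$. Because $\chi_{i,t}^{p'}\le\chi_{i,t}$, we obtain
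\begin{equation}
 |\chi|_{p'}=O_p(m^{3\eta}\Delta^{1/2}).
 \label{eq:chi}
\end{equation}
With $\kappa_i^\circ=(\kappa_1+\kappa_2)/IV_i$, Steps 1 and 2 show that
\begin{equation}
 \wh V_i/IV_i-1=\delta_i^\circ+\kappa_i^\circ+O_*(\Delta^{1+\alpha}+\Delta\chi_{i,t}).
 \label{eq:relerr}
\end{equation}

\emph{Step 3: Covariance estimator.} The sum in \eqref{eq:Sigmahat} has $O(mk)$
terms, each $O_*(m^{-2})$. Replace each $Y_l$ by $\xi_l^2$. The $O(k^2L_t)$
terms that involve a window that is not clean change the sum by
$O_*(\Delta^2)$. The drift changes it by $O_*(\Delta^{3/2+\alpha})$. The new
sum has groups of size $\Delta^2$, so it is within $O_*(\Delta^{3/2})$ of its
conditional mean.

In that mean, the products of the expected differences contribute
$O_*(\Delta^{1+2\alpha})$. Windows $l$ and $h+3k$ are independent, as are
windows $l+3k$ and $h$. The remaining covariances sum to
$2IV_iIV_{i'}\Cov(\delta_i^\circ,\delta_{i'}^\circ\mid\G)$, apart from $O(k^2)$
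end terms of total size $O_*(\Delta^2)$. Put
$S=\Var(\delta^\circ\mid\G)=O_*(\Delta)$. Using \eqref{eq:relerr} in the
denominator, and $\alpha\le1/2$, we get
\[
 \wh\Sigma=S+O_*(\Delta^{1+\alpha}).
\]

\emph{Step 4: Expansion.} Define
\[
 e_i=\delta_i^\circ+\kappa_i^\circ-\tfrac12\{(\delta_i^\circ)^2-S_{ii}\},\qquad
 F=\delta^\circ\delta^{\circ\top}-S.
\]
Given $\G$, these are centered and independent across days. Their conditional
$L^q$ norms are at most $C_qL_t^C\Delta^{1/2}$. For small $\eta$, the relative
error \eqref{eq:relerr} tends to zero uniformly. The expansion
$\log(1+x)=x-x^2/2+O(|x|^3)$ yields
\[
 \zeta_i-e_i=O_*(\Delta^{1+\alpha}+\Delta\chi_{i,t}).
\]
In particular $\zeta=\delta^\circ+O_*(\Delta)$, so
$\zeta\zeta^\top-\wh\Sigma-F=O_*(\Delta^{1+\alpha})$. Together with
\eqref{eq:chi}, these bounds verify Assumption~\ref{ass:proxy}.
\end{proof}

\section{Proofs for Estimation Results}

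\begin{lemma}\label{lem:criterion}
Under Assumption~\ref{ass:proxy},
$\sup_\Theta\|\nabla^j(\wh Q_T-Q_T)\|=O_p(aT^{-1/2}+b)$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
In this proof, variables with a nonpositive time index are zero. For
$k,l\ge0$, put
\begin{gather*}
 \bar\zeta_k=\frac1T\sum_t\zeta_{t-k},\qquad
 \Xi_{kl}=\frac1T\sum_t\zeta_{t-k}z_{t-l}^\top,\\
 \Lambda_{kl}=\frac1T\sum_t\big(\zeta_{t-k}\zeta_{t-l}^\top-\mathbf 1\{k=l\}\wh\Sigma_{t-k}\big).
\end{gather*}
These statistics do not depend on $\theta$. Expanding \eqref{eq:criteria} gives
\[
 \wh Q_T-Q_T=-\frac{2\omega^\top}{1-\gamma}\sum_kC_k\bar\zeta_k
 +\sum_{k,l}\tr\{C_k(2\Xi_{kl}+\Lambda_{kl})C_l^\top\}.
\]
For some $\lambda<1$, the matrix $C_k$ and its first two derivatives are
bounded by $C\lambda^k$ on $\Theta$. It thus suffices to bound
$\sum_{k,l}\lambda^{k+l}(\|\bar\zeta_k\|+\|\Xi_{kl}\|+\|\Lambda_{kl}\|)$.

Replace the summand of $\Lambda_{kk}$ by $F_{t-k}$, and replace $\zeta$ by $e$
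in all the other statistics. By H\"older's inequality, each changes by at most
\[
 |d|_{p'}(1+|z|_p+2|e|_p+|d|_p)+|D|_1=O_p(b),
\]
uniformly in $(k,l)$. The new summands are conditionally centered and
orthogonal across $t$. For $e_{t-k}e_{t-l}^\top$ with $k\ne l$, this holds
because the latest time index in a product of two distinct summands occurs only
once. By Assumption~\ref{ass:proxy}(ii), each new statistic has mean square at
most $a^2/T$. Their weighted sum of norms therefore has expectation at most
$CaT^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The residual $\rho_t(\theta)$ differs from $z_t-q_t(\theta)$ by at most
$C\lambda^t\sum_{s\ge0}\lambda^s\|z_{-s}\|$, and the same holds for two
derivatives. Using the stationary filter therefore changes $Q_T$ and its first
two derivatives by $O_p(1/T)$. The stationary loss and these derivatives have
the integrable envelope $C(1+\sum_{k\ge0}\lambda^k\|z_{t-k}\|)^2$. By the
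uniform ergodic theorem, $Q_T$ converges uniformly, with two derivatives, to
\[
 Q(\theta)=\E\|u_t\|^2+\E\|q_t(\theta)-q_t(\theta_0)\|^2 .
\]
This function has the unique minimizer $\theta_0$, where its Hessian is
$\mathcal H$. By Lemma~\ref{lem:criterion}, $\wh Q_T$ has the same limit. Both
estimators are thus consistent and, with probability tending to one, solve
their first-order conditions. Hence
\[
 \{\mathcal H+o_p(1)\}(\wh\theta-\wt\theta)
 =\nabla Q_T(\wh\theta)-\nabla Q_T(\wt\theta)
 =\nabla Q_T(\wh\theta)-\nabla\wh Q_T(\wh\theta)=O_p(aT^{-1/2}+b).
\]
This is \eqref{eq:rate}.

Next, $\sqrt T\nabla Q_T(\theta_0)=-2T^{-1/2}\sum_t\dot q_t^\top u_t+o_p(1)$.
The summands are stationary, ergodic, square-integrable martingale differences.
The score thus converges to $\mathcal N(0,\mathcal V)$ \citep{billingsley1961},
and $\sqrt T(\wt\theta-\theta_0)$ has the limit in \eqref{eq:clt}. In cases
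(i)--(iii), Propositions~\ref{prop:exact} and \ref{prop:robust} give
$a+\sqrt Tb\to0$. This proves \eqref{eq:clt}.

In these cases $|\zeta|_4=o_p(1)$. For the two Walsh proxies, the second
moments of $\zeta_t$ tend to zero uniformly, and Lemma~\ref{lem:walsh} bounds
the eighth moments. For the truncated proxy, $\zeta_t=O_*(\Delta^{1/2})$. If
$\E\|z_t\|^4<\infty$, Minkowski's inequality and consistency give
$|\wh\rho(\wh\theta)-u|_4+|\nabla\wh\rho(\wh\theta)+\dot q|_4=o_p(1)$.
H\"older's inequality and the ergodic theorem then show that the estimator of
$\mathcal V$ is consistent. Convergence of the Hessian was shown above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For part (i), we perturb the volatility so that $\wt\theta$ moves by order
$\epsilon=(Tm)^{-1/2}$, while the returns cannot reveal the perturbation.

\emph{Step 1: Perturbation.} Let $W$ denote all the volatility drivers. Obtain
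$W'$ by replacing $W_{1,t}(s)$ with $W_{1,t}(s)+\epsilon s$ for $1\le t\le T$.
A prime marks quantities computed from $W'$. The first coordinate of $u_t$
increases by
$\iota_t=\log(\int_0^1\mathcal E'_{1,t}/\int_0^1\mathcal E_{1,t})$. By Jensen's
inequality,
\[
 \upsilon_1\epsilon\bar s_t\le\iota_t\le\upsilon_1\epsilon,\qquad
 \bar s_t=\int_0^1s\,\mathcal E_{1,t}(s)\,ds\Big/\int_0^1\mathcal E_{1,t}(s)\,ds.
\]
The $\bar s_t$ are i.i.d.\ and positive. Since
$y'_t-y_t=A(y'_{t-1}-y_{t-1})+K(u'_{t-1}-u_{t-1})$, stability gives
$\|z'_t-z_t\|\le C\epsilon$ and
$|\log\sigma_{i,s}'^2-\log\sigma_{i,s}^2|\le C\epsilon$ uniformly.

\emph{Step 2: Contiguity.} Let $r$ and $r'$ be the returns generated by $W$ and
$W'$. Given $W$, each consists of $NTm$ independent centered normal variables,
and their log variances differ by at most $C\epsilon$. The Kullback--Leibler
divergence of the law of $(W,r')$ from that of $(W,r)$ is therefore at most
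$CTm\epsilon^2=C$. By the Cameron--Martin theorem, the divergence of the law of
$(W',r')$ from that of $(W,r)$ is $T\epsilon^2/2\le1/2$. For any event $E$,
\[
 P'(E)\log\{1/P(E)\}\le\mathrm{KL}(P'\,\|\,P)+\log2 .
\]
Both laws are thus contiguous to the law of $(W,r)$. In particular,
$\wt\theta'\to_p\theta_0$. Suppose that $\check\theta(r)-\wt\theta=o_p(\epsilon)$
along a subsequence. Contiguity gives both
$\check\theta(r')-\wt\theta=o_p(\epsilon)$ and
$\check\theta(r')-\wt\theta'=o_p(\epsilon)$. Hence
$\wt\theta'-\wt\theta=o_p(\epsilon)$.

\emph{Step 3: Contradiction.} Let $\bar\rho(\theta;z)=T^{-1}\sum_t\rho_t(\theta)$.
The first-order condition for $\omega$ gives
$\bar\rho(\wt\theta;z)=\bar\rho(\wt\theta';z')=0$ with probability tending to
one. The derivative of $\bar\rho(\cdot;z)$ is uniformly $O_p(1)$, so
$\bar\rho(\wt\theta';z)=o_p(\epsilon)$. On the other hand,
\[
 -\bar\rho(\wt\theta';z)=\frac1T\sum_t\sum_{k<t}C_k(\wt\theta')(z'_{t-k}-z_{t-k})
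 =\frac1T\sum_t(u'_t-u_t)+o_p(\epsilon).
\]
The first coordinate is at least
$\upsilon_1\epsilon\E\bar s_1+o_p(\epsilon)$, which is a contradiction.

For part (ii), take a stable recursion with $M_{12}\ne0$ and bounded i.i.d.\
innovations with nonsingular covariance. Choose $\omega$ so that
$0\le z_{1,t}\le C$. The drift is zero and $B$ has independent coordinates. In
the first model, $\sigma_{i,s}^2=e^{z_{i,t}}$ throughout day $t$. Asset 1 jumps
once a day, at the midpoint of the first sampling interval, by an independent
standard normal amount.

Put $\epsilon=cm^{-1-\alpha}$ and $O=\diag(1+\epsilon,1,\ldots,1)$. Then
$z'_t=Oz_t$ obeys \eqref{eq:recursion} with $K'=OKO^{-1}$, so
$M'_{12}=(1+\epsilon)M_{12}$. For small $c$, the difference
$h_t=e^{z'_{1,t}}-e^{z_{1,t}}$ lies in $[0,C\epsilon]\subset[0,1/2]$. In the
second model, add to $\sigma_1^2$ a symmetric tent function of area $h_t$ on
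the first sampling interval. Multiply the jump by $(1-h_t)^{1/2}$. The log
integrated volatility is now $z'_t$. The tent has height $2mh_t\le C$ and
H\"older constant at most $(2m)^{1+\alpha}h_t\le C$. The jumps have conditional
variance in $[1/2,1]$. Both models therefore satisfy
Assumption~\ref{ass:price} uniformly in $m$. Given $\{z_t\}$, the returns in
both models are independent centered normal variables with the same variances.
\end{proof}

\section{Proofs for Network Results}

\subsection{Proof of Theorem~\ref{thm:network}}

\begin{proof}
After minimizing over $\omega$, and up to terms free of $K$, the two criteria
are $\tr(K\Gamma K^\top)-2\langle K,\Omega\rangle$ and
$\tr(K\wh\Gamma K^\top)-2\langle K,\wh\Omega\rangle$. Here $\Omega$ is the
sample cross-covariance of $z_t$ and $x_t$. Use the notation of
Lemma~\ref{lem:criterion}, let $\bar z_k=T^{-1}\sum_{t>k}z_{t-k}$, and put
\[
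 E_{kl}=\Xi_{kl}+\Xi_{lk}^\top+\Lambda_{kl}
 -\bar\zeta_k\bar z_l^\top-\bar z_k\bar\zeta_l^\top-\bar\zeta_k\bar\zeta_l^\top .
\]
Then $\wh\Gamma-\Gamma=\sum_{k,l\ge1}\gamma^{k+l-2}E_{kl}$ and
$\wh\Omega-\Omega=\sum_{l\ge1}\gamma^{l-1}E_{0l}$.

An entry of $\bar\zeta_k$, $\Xi_{kl}$, or $\Lambda_{kl}$ involves at most two
assets. The proof of Lemma~\ref{lem:criterion}, applied to that pair, bounds
the mean square of its centered part by $Cr_T^2$, with $C$ free of $N$. The
remainder is zero without noise. With noise, its mean square is at most $Cb^2$,
by \eqref{eq:entrywise} and the bounded fourth moments of $z_{i,t}$ and
$e_{i,t}$. So the $L^2$ norms of $\|\Xi_{kl}\|$ and $\|\Lambda_{kl}\|$ are at
most $CNr_T$. Those of $\|\bar\zeta_k\|$ and $\|\bar z_k\|$ are at most
$C\sqrt Nr_T$ and $C\sqrt N$. Hence $\E\|E_{kl}\|\le CNr_T$, and
\[
 \sup_{|\gamma|\le\bar\gamma}(\|\wh\Gamma-\Gamma\|+\|\wh\Omega-\Omega\|)=O_p(Nr_T)=o_p(1).
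\]
With probability tending to one, $\lambda_{\min}(\wh\Gamma)\ge\phi/2$, and the
corrected program is strongly convex.

The optimality conditions are $2(\Omega-\wt K\Gamma)\in\partial\mathcal P(\wt K)$
and $2(\wh\Omega-\wh K\wh\Gamma)\in\partial\mathcal P(\wh K)$. Monotonicity of
the subdifferential gives
\[
 \frac\phi2\|\wh K-\wt K\|^2\le
 \langle\wh\Omega-\Omega-\wt K(\wh\Gamma-\Gamma),\,\wh K-\wt K\rangle .
\]
Therefore
$\|\wh K-\wt K\|\le(2/\phi)(\|\wh\Omega-\Omega\|+\|\wt K\|_2\|\wh\Gamma-\Gamma\|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conn}}

\begin{proof}
By compactness, it suffices to consider a subsequence of true values
$\theta_T\to\theta_*\in\Theta_0$ along which every
$\sqrt T\Phi_{ij}(\theta_T)$ converges in $[-\infty,\infty]$.

\emph{Step 1: Identification.} The stationary solution is
\begin{equation}
 z_t=(I_N-A)^{-1}\omega+u_t+\sum_{k\ge1}A^{k-1}Ku_{t-k}.
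 \label{eq:ma}
\end{equation}
Suppose that $v+\sum_{k\ge1}B_kz_{t-k}=0$ almost surely, with summable matrices
$B_k$. If $B_k$ were the first nonzero matrix, the covariance with $u_{t-k}$
would give $B_k\Var(u_t)=0$, which is impossible. So $v$ and all the $B_k$
vanish. Thus $q_t(\theta)$ determines $K$, $\gamma K$, and $\omega/(1-\gamma)$.
A directional derivative of $q_t(\theta)$ likewise determines their directional
derivatives. On $\Theta_0$ we have $M\ne0$, and so $K\ne0$. Hence $\theta_*$ is
identified and $\mathcal H\succ0$. Assumption~\ref{ass:latent} holds at
$\theta_*$.

\emph{Step 2: Limit law along the sequence.} Construct the solutions for
$\theta_T$ and $\theta_*$ from the same innovations. By \eqref{eq:ma}, their
difference tends to zero in $L^4$, uniformly in $t$. So does the difference of
the Jacobians $\dot q_t$. The two latent criteria, with two derivatives, then
differ by $o_p(1)$ uniformly on $\Theta$. The two normalized scores at the
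respective true values differ, up to $o_p(1)$, by a martingale whose variance
tends to zero. Lemma~\ref{lem:criterion} and the accuracy bounds use only the
constants in Assumptions~\ref{ass:proxy} and \ref{ass:price}. The proof of
Theorem~\ref{thm:main} therefore applies along the sequence. By the delta
method,
\[
 Z_T:=\sqrt T\{\wh\Phi-\Phi(\theta_T)\}\xrightarrow{d}Z,
\]
where $Z$ is centered Gaussian. The covariance of $Z^*$ converges in
probability to that of $Z$.

\emph{Step 3: Coverage.} Let $\mathcal S$ be the set of entries for which
$\sqrt T\Phi_{ij}(\theta_T)$ has a finite limit. For the other entries, let
$s_{ij}$ be the sign of the limit. With probability tending to one,
$\mathcal S\subseteq\wh{\mathcal S}$, and both $\wh\Phi_{ij}$ and
$\Phi_{ij}(\theta_T)$ have sign $s_{ij}$ outside $\mathcal S$. Let $w^g$ be the
probability limit of $\wh w^g$. Define $\Upsilon$ like $\wh\Upsilon$, using
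$w^g$, $s_{ij}$, and $\mathcal S$. We have the exact identity
\[
 \wh{\mathcal C}_g-\mathcal C_g=
 \frac{\langle\mathsf n^g-\mathcal C_g\mathsf d^g,\,|\wh\Phi|-|\Phi(\theta_T)|\rangle}
 {\langle\mathsf d^g,|\wh\Phi|\rangle}.
\]
It gives
$\max_g\sqrt T|\wh{\mathcal C}_g-\mathcal C_g|\le\Upsilon(Z_T)+o_p(1)$. The
triangle inequality gives $\wh\Upsilon(x)\ge\Upsilon(x)-o_p(1)\|x\|$ uniformly
in $x$. Hence $\wh c\ge\max(c_{\min},c^*)-o_p(1)$, where $c^*$ is the
$p_0$-quantile of $\Upsilon(Z)$.

If $\Upsilon(Z)=0$ almost surely, the coverage tends to one because
$c_{\min}>0$. Otherwise $\Upsilon(Z)$ is the maximum of the absolute values of
finitely many centered Gaussian linear forms, not all degenerate. Its
distribution is then continuous, and the limiting coverage is at least
$\p\{\Upsilon(Z)\le c^*\}=p_0$.
\end{proof}

\end{document}
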